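# EXACT MULTIPLIER RULES FOR NONCONVEX BILEVEL OPTIMIZATION PROBLEMS WITH RANDOM LOWER LEVEL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems in which the follower minimizes over a compact subset of $R^m$, the follower's objective contains a random linear term, and the leader's objective and constraints are expectations of smooth functions. No convexity is assumed, and the follower may have integer variables. If the random term has a compactly supported Lipschitz density and the lower level value function is Lipschitz, every local solution satisfies an exact Fritz John rule without second derivatives of the lower level data. No calmness or other qualification is imposed on the value function constraint, whose multiplier is replaced by an explicit measure. For a fixed lower level feasible set and a uniformly Gâteaux differentiable lower level objective, we also compute the directional derivative of the leader's cost. If the right-hand sides of the lower level inequalities are independently random with a density of bounded variation, the leader's cost is locally Lipschitz whenever the follower is almost surely feasible and the data are uniformly Lipschitz in the leader's variable. This last result needs no constraint qualification at either level.

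**Key words.** bilevel optimization, necessary optimality conditions, nonconvex lower level, random costs, value function, Michel–Penot subdifferential

**AMS subject classifications.** 49J52, 90C15, 90C30, 91A65

## 1. Introduction

The subject of this paper is the bilevel problem

$$
\text{(RBP)}\qquad
\begin{array}{ll}
\min & \Phi_F(x):=\mathbb E\,F(x,y(x,c))\\
\text{s.t.} & \Phi_{G_i}(x)\le 0,\quad i=1,\dots,I,\\
& \Phi_{H_j}(x)=0,\quad j=1,\dots,J,
\end{array}
$$

where $x$ lies in a Banach space $X$, $c$ is a random vector in $R^m$ with density $\rho$, and $y(x,c)$ is a global solution of

$$
(P_{x,c})\qquad
\begin{array}{ll}
\min_y & f(x,y)-\langle c,y\rangle\\
\text{s.t.} & g_i(x,y)\le 0,\quad i=1,\dots,p,\qquad y\in Y.
\end{array}
$$

Here $Y\subseteq R^m$ is any nonempty compact set, $f$ and the $g_i$ are continuous on $X\times Y$, and each of $I,J,p$ may be zero. We write $S(x,c)$ for the solution set of $(P_{x,c})$ and $V(x,c)$ for its value. For every $x$ at which the follower is feasible, $S(x,c)$ is a singleton for almost every $c$, so the expectations are unambiguous.

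For a fixed $c$, one can replace the lower level problem by its constraints and the inequality $f(x,y)-\langle c,y\rangle\le V(x,c)$. This leads to optimality conditions that use only first derivatives of the data, but the usual constraint qualifications (CQs) fail for the new problem [22]. Ye [21] showed that weaker nondifferentiable CQs can hold for it, and that the value function constraint needs no qualification when the lower level is jointly linear. For nonlinear followers, the substitutes such as partial calmness [22] are restrictive [11].

For example, take $F=(x-1)^2+y^2$, $f=(y-x)^2/2$, $Y=[-3,3]$, and $|c|<1$. Near the solution the value function constraint reads $(y-x-c)^2\le0$, and it has no multiplier. For a nonconvex follower, replacing the lower level by its KKT condition is not a remedy, since the solution may be lost [17].

Generic perturbations remove only part of the difficulty. Ke et al. [14] proved generic partial calmness of a combined reformulation for a leader with one variable. Bolte et al. [6] and Jiang et al. [13] obtain lower level regularity at almost every $x$ after a perturbation, and show that it cannot be obtained at every $x$. Without perturbation, any lower semicontinuous function with closed domain is the leader's cost in some $C^\infty$ bilevel problem [5].

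Problems in expectation have been analyzed for linear followers with random costs [18] or random right-hand sides [7]. Random linear terms have also been used for strongly convex followers [15].

Our purpose is to show that for (RBP) the value function constraint needs no qualification, however nonconvex the follower is. We call a continuous function on $X\times R^m$ *admissible* if its Fréchet derivatives $D_x$, $\nabla_y$, and $\nabla^2_{yy}$ exist and are continuous.

**THEOREM 1.1 (multiplier rule).** *Let $\rho$ be Lipschitz with compact support $K$, let $F,G_i,H_j$ be admissible, and let $\bar x$ be a local solution of* (RBP). *Consider the following conditions:*

(A1) *$p=0$, and $D_xf$ exists and is continuous on $X\times Y$;*

(A2) *$X=R^n$, $f$ and the $g_i$ are $C^1$, the follower is feasible at $\bar x$, and the lower level Mangasarian–Fromovitz CQ* (9) *holds at every point of $S(\bar x,c)$, $c\in K$;*

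(A3) *$V(\cdot,c)$ is finite and Lipschitz near $\bar x$, uniformly for $c$ in a neighborhood of $K$;*

(A4) *$p=0$, and the map $x\mapsto f(x,\cdot)\in C(Y)$ is Gâteaux differentiable at $\bar x$.*

*Suppose that one of* (A1)–(A3) *holds, or that* (A4) *holds and $J=0$. Then there are $\lambda\ge0$, $\gamma_i\ge0$, and $\eta_j$, not all zero, such that $\gamma_i\Phi_{G_i}(\bar x)=0$ and the function $\mathcal F=\lambda F+\sum\gamma_iG_i+\sum\eta_jH_j$ satisfies*

$$
0\in \mathbb E\,D_x\mathcal F(\bar x,y(\bar x,c))+\int\Xi\,d\alpha_{\mathcal F}-\int\Xi\,d\beta_{\mathcal F}. \tag{1}
$$

*The measures $\alpha_{\mathcal F},\beta_{\mathcal F}$ are given by Definition* 2.2 *and the sets $\Xi(c,y)$ by Definition* 4.1. *Under* (A3) *alone, $\Xi$ is replaced by the sets $\Xi^\circ$ of that definition. If $I=J=0$, one may take $\lambda=1$.*

The measures in (1) are not additional unknowns. They are computed from $\mathcal F(\bar x,\cdot)$, $\rho$, and the follower's responses at the single point $\bar x$. Their difference is a lifting, to the pairs $(c,y)$ with $y\in\operatorname{co}S(\bar x,c)$, of

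$$
\operatorname{div}_c\big(\rho(c)\nabla_y\mathcal F(\bar x,y(\bar x,c))\big).
$$

This distribution is a finite measure even though the response jumps. The set $\Xi(c,y)$ consists of the averages of the $x$-derivative of the lower level Lagrangian over mixtures of solutions with mean $y$. In the example above, with $K\subseteq(-1,1)$, (1) becomes the correct condition $2(\bar x-1)+2(\bar x+\mathbb Ec)=0$.

The hypotheses are related as follows:

$$
\text{(A4)}\ \Longleftarrow\ \text{(A1)}\ \Longrightarrow\ \text{(A3)}\ \Longleftarrow\ \text{(A2)}.
$$

We prove three further results.

- Under (A4), Theorem 4.2 gives the directional derivative of $\Phi_F$. If $F$ is convex in $y$, the set in (1) with $\mathcal F=F$ is exactly the Michel–Penot (M-P) subdifferential of $\Phi_F$.
- If $X=R^n$ and the follower's objective also has a random Tikhonov term, then $\Phi_F$ is $C^1$ for every follower satisfying (A1). Theorem 5.1 proves this, together with a version for smooth constraints that have random right-hand sides and satisfy the Mangasarian–Fromovitz CQ.
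- If the right-hand sides are independently random with a density of bounded variation, $\Phi_F$ is locally Lipschitz for every almost surely feasible follower whose data are uniformly Lipschitz in $x$ (Theorem 3.2). No CQ is needed.

These results concern the random model. The constants grow as the noise vanishes, and the example shows that the deterministic multiplier need not exist. In the setting of Theorem 3.2 we prove Lipschitz continuity, but no formula for the subgradients.

Several ideas have antecedents. Smoothing nonconvex choices by aggregation is a classical theme in economics [19]. Integration by parts against $\rho$ is standard when $F$ is linear in $y$ [4]. Stability of nonconvex minimizers in the mean, under perturbations that are small in Lipschitz norm, appears in [20], whereas our estimates use the uniform norm. Our monotonicity and concavity arguments are modeled on those for the Monge–Ampère energy of an envelope [3]. The lifted Hessian of section 2 comes from [1, 12].

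Section 2 constructs the multiplier measures. Section 3 proves a comparison principle and the Lipschitz estimates. Section 4 contains the multiplier rules, and section 5 treats continuous differentiability. Throughout, $B\supseteq Y$ is the closed ball of radius $R$ about the origin, $K=\operatorname{supp}\rho$, and $X^*$ has the weak-star topology. We write $\|D\rho\|$ for the total variation of $\rho$ and $\operatorname{osc}$ for supremum minus infimum.

## 2. Preliminaries and the multiplier measures

For a function $\theta$ on a Banach space, the Clarke and M-P directional derivatives [9, 16] are

$$
\theta^\circ(\bar x;v)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\theta(x+tv)-\theta(x)}t,
$$

$$
\theta^\diamond(\bar x;v)=\sup_w\limsup_{t\downarrow0}\frac{\theta(\bar x+t(v+w))-\theta(\bar x+tw)}t .
$$

The continuous linear functionals that they majorize form $\partial^\circ\theta(\bar x)$ and $\partial^\diamond\theta(\bar x)$, respectively.

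**PROPOSITION 2.1 (see [9, sections 2.1, 2.2, and 6.1]).** *The following hold for locally Lipschitz functions.*

(i) *$\partial^\circ\theta(\bar x)$ is nonempty, convex, and compact, with support function $\theta^\circ(\bar x;\cdot)$. The map $\partial^\circ\theta$ is locally bounded and has closed graph.*

(ii) *$\partial^\circ\theta(\bar x)$ is a singleton if and only if $\theta$ is strictly differentiable at $\bar x$. If this holds throughout an open subset of $R^n$, then $\theta$ is $C^1$ there.*

(iii) *At a local solution of a problem with finitely many equality and inequality constraints, there are Fritz John multipliers, not all zero and with the usual sign and complementarity conditions, such that the Clarke gradient of the Lagrangian contains $0$.*

Let $\mathcal U$ be the set of convex functions $u:R^m\to R$ whose subgradients lie in $B$. For continuous $F:B\to R$ put

$$
\Lambda_F(u):=\int F(\nabla u(c))\rho(c)\,dc .
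$$

If the follower is feasible at $x$, then $u_x:=-V(x,\cdot)$ is a maximum of affine functions, so $u_x\in\mathcal U$ and $\partial u_x(c)=\operatorname{co}S(x,c)$. Consequently $y(x,c)=\nabla u_x(c)$ almost everywhere and

$$
\Phi_F(x)=\Lambda_{F(x,\cdot)}(u_x).
$$

We denote the law of $y(x,c)$ by $\mu_x$.

We recall some facts about $u\in\mathcal U$ from [1] and [2, Chapter 3]. The distributional Hessian $D^2u$ is a positive semidefinite matrix-valued Radon measure, with trace $\Delta u$. For $\Delta u$-almost every $c$, the set $\partial u(c)$ is a point or a segment.

Where $\partial u(c)$ is a point, $\nabla u$ is approximately continuous. Where it is a segment $[y^-,y^+]$ with unit direction $e$, the gradient jumps from $y^-$ to $y^+$ across a hypersurface with normal $e$. On the set of these points,

$$
D^2u=|y^+-y^-|\,e\otimes e\;\mathcal H^{m-1}.
$$

**DEFINITION 2.1 (lifted Hessian).** *For $u\in\mathcal U$, let*

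$$
\Theta_u(dc,dy):=D^2u(dc)\,\mathrm{Unif}_{\partial u(c)}(dy),
$$

*where $\mathrm{Unif}_{\partial u(c)}$ is the uniform probability measure on the point or segment $\partial u(c)$.*

In this notation, the chain rule for functions of bounded variation [2, Theorem 3.96] says that

$$
\int\zeta(\nabla u)\nabla\chi\,dc=-\int\chi(c)\,\Theta_u(dc,dy)\,\nabla\zeta(y) \tag{2}
$$

for all $\chi\in C^1_c(R^m)$ and $\zeta\in C^1(R^m)$. The next lemma is a form of the continuity results of [1, 12]. We include its proof.

**LEMMA 2.1.** *Let $u_k,u\in\mathcal U$ with $u_k\to u$ pointwise on an open set $O$. Then $\nabla u_k\to\nabla u$ almost everywhere in $O$, and $\Theta_{u_k}\to\Theta_u$ against continuous functions with compact support in $O\times B$.*

*Proof.* The convergence is locally uniform on $O$, so limits of subgradients there are subgradients. This gives the first assertion.

The measures $D^2u_k$ are positive semidefinite and converge to $D^2u$ as distributions on $O$, so their masses are locally bounded. Let $\Theta$ be the weak limit of a subsequence of $\Theta_{u_k}$. It is positive semidefinite, is carried by the graph of $\partial u$, has first marginal $D^2u$, and satisfies (2) for $\chi$ supported in $O$.

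Disintegrate $\Theta=\Delta u(dc)\,\Theta^c(dy)$. If $\partial u(c)$ is a point, $\Theta^c$ is determined by the marginal. At almost every $c$ where $\partial u(c)$ is a segment with direction $e$, the total mass of $\Theta^c$ is $e\otimes e$. Positive semidefiniteness then forces $\Theta^c=(e\otimes e)\,\pi^c$ for a probability measure $\pi^c$ on the segment.

Now compare (2) for $\Theta$ and $\Theta_u$, with $\zeta$ in a countable dense subset of $C^1(B)$. For almost every such $c$, the measures $\pi^c$ and $\mathrm{Unif}_{\partial u(c)}$ give the same integral to every function $\langle\nabla\zeta,e\rangle$. Every continuous function on the segment has this form. Hence $\Theta=\Theta_u$. ∎

For a symmetric matrix $A$, let $A=A^+-A^-$ be its decomposition into positive and negative parts. Both parts depend continuously on $A$.

**DEFINITION 2.2 (multiplier measures).** *Let $\rho$ be Lipschitz with compact support, $u\in\mathcal U$, and $F\in C^2(R^m)$. On the compact set $\Sigma=\{(c,y):c\in K,\ y\in\partial u(c)\}$ define a nonnegative measure $\alpha$ by*

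$$
\int\zeta\,d\alpha=\int\zeta(c,y)\rho(c)\operatorname{tr}\big([\nabla^2F(y)]^+\,\Theta_u(dc,dy)\big)+\int\zeta(c,\nabla u)\langle\nabla\rho,\nabla F(\nabla u)\rangle^+dc .
$$

*Define $\beta$ in the same way with negative parts, and put $\sigma=\alpha-\beta$. For an admissible $F$, we write $\alpha_F,\beta_F,\sigma_F$ for the measures formed from $u_{\bar x}$ and $F(\bar x,\cdot)$.*

The measure $\sigma$ is linear in $F$, and by (2) its first marginal is $\operatorname{div}(\rho\nabla F(\nabla u))$. By Lemma 2.1, all three measures converge weakly when $u_k\to u$ on a neighborhood of $K$.

Since $\int\rho\,d\Delta u=-\int\langle\nabla\rho,\nabla u\rangle\,dc\le R\|D\rho\|$, each of $\alpha$ and $\beta$ has mass at most

$$
\big(\max_B|\nabla F|+R\max_B\|\nabla^2F\|\big)\|D\rho\|.
$$

This bound does not depend on $f$ or $g$.

## 3. A comparison principle and Lipschitz stability

The follower's optimal value is monotone in the follower's objective and feasible set, but the leader's cost is not. The next theorem shows that, for convex $F$, monotonicity is restored by adding a weighted integral of the optimal value.

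**THEOREM 3.1 (comparison principle).** *Let $\rho$ have bounded variation, and let $F$ be convex and $\ell$-Lipschitz on $R^m$. If $u_0,u_1\in\mathcal U$ and $u_0\ge u_1$ on $K$, then*

$$
\Lambda_F(u_1)-\Lambda_F(u_0)\ge-\ell\int(u_0-u_1)\,d|D\rho| . \tag{3}
$$

*Proof.* Suppose first that $F,u_0,u_1$ are smooth. Put $w=u_0-u_1$, $u_s=u_0-sw$, and

$$
A=\int_0^1\nabla F(\nabla u_s)\,ds .
$$

Then $|A|\le\ell$ and $F(\nabla u_1)-F(\nabla u_0)=-\langle A,\nabla w\rangle$. Moreover,

$$
\operatorname{div}A=\int_0^1\operatorname{tr}\big(\nabla^2F(\nabla u_s)\nabla^2u_s\big)\,ds\ge0 .
$$

Let $\chi_k(c)=\chi(c/k)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ near $0$. Then

$$
-\int\rho\chi_k\langle A,\nabla w\rangle=-\int\rho\operatorname{div}(\chi_kwA)+\int\rho\chi_kw\operatorname{div}A+\int\rho w\langle A,\nabla\chi_k\rangle .
$$

The first term on the right is at least $-\ell\int w\,d|D\rho|$, and the second is nonnegative. Since $w$ grows at most linearly, $w\nabla\chi_k$ is uniformly bounded and tends to zero pointwise. So the third term tends to zero, and (3) follows.

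In general, mollify $F,u_0,u_1$ at scale $\varepsilon$, and add $2R\varepsilon$ to the mollification of $u_0$ to preserve the inequality on $K$. As $\varepsilon\to0$, the functions converge uniformly and the gradients of the $u_i$ converge almost everywhere. Hence (3) passes to the limit. ∎

For a function $F$ on $Y$, let $[F]$ be the infimum of $\ell_1+\ell_2$ over all representations $F=F_1-F_2$ on $Y$ with $F_i$ convex and $\ell_i$-Lipschitz on $R^m$. Adding a multiple of $|y|^2$ shows that

$$
[F]\le\max_B|\nabla F|+2R\max_B\|\nabla^2F\|\qquad\text{for }F\in C^2. \tag{4}
$$

**COROLLARY 3.1.** *Let $\rho$ have bounded variation and let $[F]<\infty$. If $u_0,u_1\in\mathcal U$ have their gradients in $Y$ almost everywhere, then*

$$
|\Lambda_F(u_1)-\Lambda_F(u_0)|\le[F]\,\|D\rho\|\operatorname{osc}_K(u_1-u_0). \tag{5}
$$

*Proof.* It suffices to treat convex $F$. Add a constant to $u_1$ so that $\inf_K(u_0-u_1)=0$, and apply (3). Then exchange $u_0$ and $u_1$. ∎

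*Remark* 3.1. The constant in (5) is sharp. To see this, take $Y=[-1,1]$, $F=|y|$, $u_0=|c|$, $u_1=\max\{|c|,\varepsilon\}$, and a continuous $\rho$ that is unimodal about $0$, and let $\varepsilon\to0$.

Bounded variation of $\rho$ is necessary for an estimate of this form. Indeed, let $Y=B$, $F=y_i$, $u_0=\frac R2\sqrt{1+|c|^2}$, and $u_1=u_0+\varepsilon\zeta$, where $\zeta\in C_c^\infty$ and $\varepsilon$ is small. The estimate then bounds $\int\rho\,\partial_i\zeta$ by a multiple of $\|\zeta\|_\infty$.

We next replace the lower level constraints by $g(x,y)\le b$, where $b\in R^p$ is random.

**THEOREM 3.2 (Lipschitz continuity without CQs).** *Let $c$ and $b$ be independent, with densities $\rho$ and $\tilde\rho$ of bounded variation, and let $\int|c|\,d|D\rho|<\infty$. Let $U\subseteq X$, and suppose that*

(i) *for each $x\in U$ the follower is feasible with probability one;*

(ii) *$F,f,g_i$ are Lipschitz in $x\in U$, uniformly in $y\in Y$, with constants $L_F,L_f,L_g$;*

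(iii) *$|f|\le M$ on $U\times Y$ and $[F(x,\cdot)]\le N$ on $U$.*

*Then $\Phi_F$, with the expectation taken over $(c,b)$, is Lipschitz on $U$ with constant*

$$
L_F+2NL_f\|D\rho\|+NL_g\sqrt p\,\|D\tilde\rho\|\Big(R+2\int(M+R|c|)\,d|D\rho|\Big).
$$

*Proof.* The term $L_F$ accounts for the dependence of $F$ on $x$. It therefore suffices to treat a convex, $\ell$-Lipschitz $F=F(y)$ with $F(0)=0$, and to obtain the other two terms with $\ell$ in place of $N$.

Let $V(x,c,b)$ be the lower level value. For $j=0,1$ put

$$
T_j(x,b)=j\,\Lambda_F(-V(x,\cdot,b))+\ell\int V(x,c,b)\,d|D\rho|(c)
$$

if the follower is feasible at $(x,b)$. In that case

$$
|T_j|\le C_j:=\ell\Big(jR+\int(M+R|c|)\,d|D\rho|\Big).
$$

Put $T_j(x,b)=C_j$ if the follower is infeasible.

Let $x,x'\in U$, $\delta=\|x-x'\|$, and $h=L_g\delta(1,\dots,1)$. Every point feasible at $(x,b-h)$ is feasible at $(x',b)$, so

$$
V(x',c,b)\le V(x,c,b-h)+L_f\delta .
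$$

It follows that

$$
T_j(x',b)\le T_j(x,b-h)+\ell L_f\|D\rho\|\delta . \tag{6}
$$

This is immediate if $j=0$ or if the follower is infeasible at $(x,b-h)$. In the remaining case it is Theorem 3.1.

Integrate (6) against $\tilde\rho$ and use $\|\tilde\rho(\cdot+h)-\tilde\rho\|_{L^1}\le|h|\,\|D\tilde\rho\|$. Since $x$ and $x'$ can be exchanged,

$$
\Big|\int\big(T_j(x',b)-T_j(x,b)\big)\tilde\rho(b)\,db\Big|\le\big(\ell L_f\|D\rho\|+C_jL_g\sqrt p\,\|D\tilde\rho\|\big)\delta .
$$

The result follows because $\Phi_F(x)=\int(T_1-T_0)(x,b)\tilde\rho(b)\,db$. ∎

The theorem covers Gaussian noise and noise that is uniform on a box. It also covers mixed-integer followers whose value function is discontinuous. The randomness of $b$ cannot be omitted. For $Y=\{0,1\}$, $f=0$, $c>0$, and the constraint $y\le x$, the response jumps at $x=1$ for every $c$.

The functional of Theorem 3.1 also has a concavity property, which we need for the exact derivative.

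**LEMMA 3.1.** *Let $\rho$ be Lipschitz with compact support. Let $F\in C^2$ satisfy $\nabla^2F\succeq0$ and $|\nabla F|\le\ell$ on $B$. If $Z$ is convex on $R\times R^m$ and $Z(s,\cdot)\in\mathcal U$ for all $s$, then*

$$
T(s):=\Lambda_F(Z(s,\cdot))-\ell\int Z(s,c)|\nabla\rho(c)|\,dc \tag{7}
$$

*is concave.*

*Proof.* By mollification and Lemma 2.1 we may assume that $Z$ is smooth. Differentiating twice and integrating by parts gives

$$
T''=-\int\rho\operatorname{tr}\Big(\nabla^2F\,\big(Z_{ss}\nabla_c^2Z-\nabla_cZ_s\otimes\nabla_cZ_s\big)\Big)dc-\int Z_{ss}\big(\langle\nabla\rho,\nabla F\rangle+\ell|\nabla\rho|\big)dc,
$$

where the derivatives of $F$ are evaluated at $\nabla_cZ$. Joint convexity gives $Z_{ss}\ge0$ and $Z_{ss}\nabla_c^2Z\succeq\nabla_cZ_s\otimes\nabla_cZ_s$. Both integrands are therefore nonnegative. ∎

## 4. Multiplier rules for bilevel optimization

From now on $\rho$ is Lipschitz with compact support. Fix $\bar x$, and write $u=u_{\bar x}$ and

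$$
\Sigma=\{(c,y):c\in K,\ y\in\operatorname{co}S(\bar x,c)\},\qquad \mathbb E D_xF=\int D_xF(\bar x,y)\,d\mu_{\bar x}(y).
$$

For $C^1$ data and $z\in S(\bar x,c)$, let $M(c,z)$ be the set of $\nu\in R^p_+$ such that

$$
c\in\nabla_yf(\bar x,z)+\sum_i\nu_i\nabla_yg_i(\bar x,z)+N_Y(z),\qquad \nu_ig_i(\bar x,z)=0\ \ \forall i, \tag{8}
$$

where $N_Y$ is the limiting normal cone. The Mangasarian–Fromovitz CQ at $z$ is the implication

$$
\Big[\,0\in\sum_i\nu_i\nabla_yg_i(\bar x,z)+N_Y(z),\ \ \nu\ge0,\ \ \nu_ig_i(\bar x,z)=0\ \forall i\,\Big]\ \Longrightarrow\ \nu=0. \tag{9}
$$

**DEFINITION 4.1.** *Let $(c,y)\in\Sigma$. Under* (A3) *put*

$$
\Xi^\circ(c,y):=\{\xi\in X^*:(\xi,-y)\in\partial^\circ V(\bar x,c)\},
$$

*where the Clarke gradient is taken in both variables. Under* (A1), (A2), *or* (A4), *let $\Xi(c,y)$ be the set of weak-star integrals*

$$
\int\Big(D_xf(\bar x,z)+\sum_i\nu_iD_xg_i(\bar x,z)\Big)\,d\pi(z,\nu),
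$$

*where $\pi$ ranges over the probability measures on $\{(z,\nu):z\in S(\bar x,c),\ \nu\in M(c,z)\}$ with $\int z\,d\pi=y$. If $p=0$, the variable $\nu$ and condition* (8) *are omitted.*

Both maps have nonempty convex values and compact graph. For $\Xi^\circ$, compactness follows from Proposition 2.1. Nonemptiness follows from the Hahn–Banach theorem, because $-\langle y,d\rangle\le V^\circ((\bar x,c);(0,d))$ for all $d$.

For $\Xi$, the permitted triples $(c,z,\nu)$ form a compact set on which the integrand is weak-star continuous. Under (A2) this uses the standard fact that (9) makes the multiplier sets nonempty and locally bounded.

For such a map and a finite nonnegative measure $\alpha$ on $\Sigma$, we denote by $\int\Xi\,d\alpha$ the compact convex subset of $X^*$ with support function

$$
v\mapsto\int\max_{\xi\in\Xi(c,y)}\langle\xi,v\rangle\,d\alpha(c,y).
$$

When $X=R^n$, it is the set of integrals of measurable selections.

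**THEOREM 4.1 (gradient estimate).** *If* (A3) *holds and $F$ is admissible, then $\Phi_F$ is Lipschitz near $\bar x$ and*

$$
\partial^\circ\Phi_F(\bar x)\subseteq\mathbb E D_xF+\int\Xi^\circ d\alpha_F-\int\Xi^\circ d\beta_F . \tag{10}
$$

*Proof.* Let $L$ be the Lipschitz constant in (A3), valid for $c$ in an open set $O\supseteq K$. Write $\bar F=F(\bar x,\cdot)$ and

$$
\Phi_F(x)=\Lambda_{\bar F}(u_x)+r(x),\qquad r(x)=\int(F(x,\cdot)-\bar F)\,d\mu_x .
$$

The first term is Lipschitz near $\bar x$ by (5). For the second,

$$
r(x')-r(x)=\int\big(F(x',\cdot)-F(x,\cdot)\big)d\mu_{x'}+\int\big(F(x,\cdot)-\bar F\big)d(\mu_{x'}-\mu_x).
$$

By (5), the last integral is at most $2L[F(x,\cdot)-\bar F]\,\|D\rho\|\,\|x'-x\|$ in absolute value. By (4), $[F(x,\cdot)-\bar F]\to0$ as $x\to\bar x$. Also $\mu_{x'}\to\mu_{\bar x}$ weakly as $x'\to\bar x$, by Lemma 2.1. Thus $r$ is Lipschitz near $\bar x$ and has strict derivative $\mathbb E D_xF$ there. It remains to estimate the first term.

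Fix $v\ne0$. Choose $x_k\to\bar x$ and $t_k\downarrow0$ such that

$$
Q_k:=\big(\Lambda_{\bar F}(u_{x_k+t_kv})-\Lambda_{\bar F}(u_{x_k})\big)/t_k
$$

tends to the Clarke derivative of that term in the direction $v$.

Let $W_k(s,c)$ be the mollification of $V(x_k+sv,c)$ in $(s,c)$ at a scale $\varepsilon_k\to0$. It is smooth, and $-W_k(s,\cdot)\in\mathcal U$. By Lemma 2.1 we can take $\varepsilon_k$ so small that

$$
Q_k=\big(\Lambda_{\bar F}(-W_k(t_k,\cdot))-\Lambda_{\bar F}(-W_k(0,\cdot))\big)/t_k+o(1).
$$

By the mean value theorem, this quotient is the derivative in $s$ at some $s_k\in(0,t_k)$. Put $u_k=-W_k(s_k,\cdot)$ and $a_k=\partial_sW_k(s_k,\cdot)$, and let $\alpha_k,\beta_k$ be the measures formed from $u_k$ and $\bar F$. Integration by parts gives

$$
Q_k+o(1)=-\int\rho\,\langle\nabla\bar F(\nabla u_k),\nabla a_k\rangle\,dc=\int a_k\,d\alpha_k-\int a_k\,d\beta_k . \tag{11}
$$

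We have $u_k\to u$ on $O$, so $\alpha_k\to\alpha_F$ and $\beta_k\to\beta_F$ weakly. For large $k$ we also have $|a_k|\le L\|v\|$ on $K$.

We claim that every limit point $(c,y,a)$ of a sequence $(c_k,\nabla u_k(c_k),a_k(c_k))$ with $c_k\in K$ satisfies

$$
(c,y)\in\Sigma,\qquad a=\langle\xi,v\rangle\ \text{ for some }\xi\in\Xi^\circ(c,y). \tag{12}
$$

The first assertion holds because limits of subgradients are subgradients. For the second, take $(\tau,d)\in R\times R^m$. The derivative of $W_k$ at $(s_k,c_k)$ along $(\tau,d)$ is a limit of averages of difference quotients of $V$ along $(\tau v,d)$. The base points of these quotients tend to $(\bar x,c)$ along the subsequence considered. Hence

$$
\tau a-\langle y,d\rangle\le V^\circ((\bar x,c);(\tau v,d)).
$$

The Hahn–Banach theorem extends the linear functional on the left to an element $(\xi,-y)$ of $\partial^\circ V(\bar x,c)$. This proves (12).

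The images of $\alpha_k$ under $(c,y)\mapsto(c,y,a_k(c))$ have bounded mass and lie in a fixed compact set. A subsequence converges weakly. Its limit has marginal $\alpha_F$, and every point of its support satisfies (12). The same reasoning applies to $\beta_k$. Passing to the limit in (11), we obtain

$$
\lim Q_k\le\int\max_{\xi\in\Xi^\circ}\langle\xi,v\rangle\,d\alpha_F+\int\max_{\xi\in\Xi^\circ}\langle-\xi,v\rangle\,d\beta_F .
$$

This is the inequality between support functions that gives (10). ∎

The value function can be eliminated from (10) by the estimate of Gauvin and Dubeau [10], applied jointly in $(x,c)$.

**PROPOSITION 4.1.** *Each of* (A1) *and* (A2) *implies* (A3) *and $\Xi^\circ\subseteq\Xi$.*

*Proof.* Under (A1), $D_xf$ is bounded near $\{\bar x\}\times Y$, which gives (A3). For $z\in S(x,c')$,

$$
V(x+tv,c'+td)-V(x,c')\le f(x+tv,z)-f(x,z)-t\langle d,z\rangle .
$$

Since $S$ has closed graph, it follows that

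$$
V^\circ((\bar x,c);(v,d))\le\max_{z\in S(\bar x,c)}\big(\langle D_xf(\bar x,z),v\rangle-\langle z,d\rangle\big).
$$

Every element of $\partial^\circ V(\bar x,c)$ is therefore an average of the pairs $(D_xf(\bar x,z),-z)$, $z\in S(\bar x,c)$.

Under (A2), apply [23, Theorems 6.14 and 10.13, Corollary 10.14] with parameter $(x,c)$. These results show that $V$ is Lipschitz near $(\bar x,c)$ for each $c\in K$, and that each of its limiting subgradients there has the form

$$
\Big(D_xf(\bar x,z)+\sum_i\nu_iD_xg_i(\bar x,z),\,-z\Big),\qquad z\in S(\bar x,c),\ \nu\in M(c,z).
$$

The Clarke gradient is the convex hull of the limiting subgradients. Compactness of $K$ gives (A3).

In both cases, an average with second component $-y$ has its first component in $\Xi(c,y)$. ∎

For a fixed feasible set we can compute the derivative exactly. No regularity of $f$ in $y$ is needed beyond continuity.

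**THEOREM 4.2 (exact derivative).** *If* (A4) *holds and $F$ is admissible, then for every $v\in X$,*

$$
\Phi_F'(\bar x;v)=\langle\mathbb E D_xF,v\rangle+\int\min_{\xi\in\Xi(c,y)}\langle\xi,v\rangle\,d\sigma_F(c,y). \tag{13}
$$

*Moreover,*

$$
\partial^\diamond\Phi_F(\bar x)\subseteq\mathbb E D_xF+\int\Xi\,d\alpha_F-\int\Xi\,d\beta_F, \tag{14}
$$

*with equality if $F(\bar x,\cdot)$ is convex on $B$.*

*Proof.* Put $\varphi=f(\bar x,\cdot)$ and $\psi=\langle D_xf(\bar x,\cdot),v\rangle$, and define

$$
u^t(c)=\max_{z\in Y}\{\langle c,z\rangle-\varphi(z)-t\psi(z)\},\qquad \hat\psi(c,y)=\min_{\xi\in\Xi(c,y)}\langle\xi,v\rangle .
$$

By (A4), $u_{\bar x+tv}=u^t+o(t)$ uniformly. With $\bar F$ and $r$ as in the proof of Theorem 4.1, weak convergence of $\mu_{\bar x+tv}$ gives $r(\bar x+tv)/t\to\langle\mathbb E D_xF,v\rangle$. In view of (5), formula (13) reduces to

$$
\lim_{t\downarrow0}\frac{\Lambda_{\bar F}(u^t)-\Lambda_{\bar F}(u)}t=\int\hat\psi\,d\sigma_F . \tag{15}
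$$

Both sides are linear in $\bar F$, so we may assume $\nabla^2\bar F\succeq0$ on $B$. Let $\ell=\max_B|\nabla\bar F|$, and let $\kappa$ be the image of $|\nabla\rho|\,dc$ under $c\mapsto(c,\nabla u(c))$. Then $\beta_F\le\ell\kappa$, so $\sigma_F+\ell\kappa\ge0$. Also $\Xi$ is a singleton $\kappa$-almost everywhere.

*Lower bound.* Apply Theorem 4.1 and Proposition 4.1 to the objective $\varphi+t\psi$, with $t\in R$ as the leader's variable. The Clarke derivative of $t\mapsto\Lambda_{\bar F}(u^t)$ at $0$ in the direction $-1$ is at most $-\int\hat\psi\,d\sigma_F$. Hence the lower limit in (15) is at least $\int\hat\psi\,d\sigma_F$.

*Upper bound.* Fix $t>0$ and a closed ball $K'$ containing $K$ in its interior. Define continuous convex functions on $B$ by

$$
\varphi_0(y)=\max_{c\in K'}\{\langle c,y\rangle-u(c)\},\qquad \varphi_1(y)=\max_{c\in K'}\{\langle c,y\rangle-u^t(c)\},
$$

and put

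$$
Z(s,c)=\max_{y\in B}\{\langle c,y\rangle-(1-s)\varphi_0(y)-s\varphi_1(y)\}. \tag{16}
$$

The function $Z$ is jointly convex. Since the subgradients of $u$ and $u^t$ lie in $B$, we have $Z(0,\cdot)=u$ and $Z(1,\cdot)=u^t$ on $K'$. By Lemma 3.1, the function $T$ in (7), formed with $\bar F$, is concave.

For $0<s<1$, the solution set in (16) is convex and $(1-s)\varphi_0+s\varphi_1$ is affine on it. Both $\varphi_0$ and $\varphi_1$ are therefore affine on it. Regard (16) as a lower level problem on $B$ with leader's variable $s$. Its sets $\Xi(c,y)$ are then the singletons $\{\varphi_1(y)-\varphi_0(y)\}$.

Theorem 4.1 and Proposition 4.1 give the derivative of the first term of $T$, and dominated convergence gives that of the second. Together they yield

$$
T'(s)=\int(\varphi_1-\varphi_0)(y)\,d(\sigma_s+\ell\kappa_s),
$$

where $\sigma_s,\kappa_s$ are formed from $Z(s,\cdot)$. By Lemma 2.1 and concavity,

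$$
T(1)-T(0)\le\lim_{s\downarrow0}T'(s)=\int(\varphi_1-\varphi_0)(y)\,d(\sigma_F+\ell\kappa). \tag{17}
$$

Let $(c,y)\in\Sigma$, and let $\pi$ be a probability measure on $S(\bar x,c)$ with mean $y$. Since $\varphi_1\le\varphi+t\psi$ on $Y$, Jensen's inequality gives

$$
\varphi_1(y)\le\int(\varphi+t\psi)\,d\pi=\langle c,y\rangle-u(c)+t\int\psi\,d\pi\le\varphi_0(y)+t\int\psi\,d\pi .
$$

Thus $\varphi_1-\varphi_0\le t\hat\psi$ on $\Sigma$. The measure in (17) is nonnegative, so

$$
\frac{\Lambda_{\bar F}(u^t)-\Lambda_{\bar F}(u)}t+\ell\int\frac{u-u^t}t|\nabla\rho|\,dc\le\int\hat\psi\,d\sigma_F+\ell\int\hat\psi\,d\kappa .
$$

As $t\downarrow0$, the quotient $(u-u^t)/t$ stays bounded and tends to $\psi(\nabla u)$ almost everywhere. The terms with $\ell$ therefore cancel in the limit. This proves (15), and hence (13).

For general admissible $F$, write $q=\Phi_F'(\bar x;\cdot)$. Formula (13) implies that for all $v,w$,

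$$
q(w+v)-q(w)\le\langle\mathbb E D_xF,v\rangle+\int\max_{\xi\in\Xi}\langle\xi,v\rangle\,d\alpha_F+\int\max_{\xi\in\Xi}\langle-\xi,v\rangle\,d\beta_F . \tag{18}
$$

The supremum of the left side over $w$ is $\Phi_F^\diamond(\bar x;v)$, which proves (14). If $\bar F$ is convex on $B$, then $\Xi$ is a singleton $\beta_F$-almost everywhere, and $w=-v$ gives equality in (18). ∎

*Proof of Theorem* 1.1. Suppose that one of (A1)–(A3) holds. By Theorem 4.1 and Proposition 4.1, all functions in (RBP) are Lipschitz near $\bar x$. The Lagrangian of (RBP) is $\Phi_{\mathcal F}$, so Proposition 2.1(iii) gives multipliers with $0\in\partial^\circ\Phi_{\mathcal F}(\bar x)$. Now (1) follows from (10) and Proposition 4.1.

Suppose instead that (A4) holds and $J=0$. Let $q_0$ be the directional derivative of $\Phi_F$ at $\bar x$, and let $q_i$ be those of the binding constraints. They are Lipschitz by (18). The other constraints remain slack along each ray near $\bar x$, so local optimality gives $\max_iq_i(v)\ge0$ for all $v$.

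Thus $(v,\tau)=(0,0)$ minimizes $\tau$ subject to $q_i(v)\le\tau$ for all these $i$. Proposition 2.1(iii) yields nonnegative weights $\lambda,\gamma_i$ with sum one such that

$$
0\in\partial^\circ\Big(\lambda q_0+\sum\gamma_iq_i\Big)(0).
$$

The function in parentheses is $\Phi'_{\mathcal F}(\bar x;\cdot)$. Applying (18) to $\mathcal F$ gives (1). ∎

*Remark* 4.1. Suppose that the $G_i$ and $H_j$ do not depend on $y$ and satisfy the ordinary Mangasarian–Fromovitz CQ at $\bar x$. Then one may take $\lambda=1$. Indeed, $\lambda=0$ would give $\alpha_{\mathcal F}=\beta_{\mathcal F}=0$, and (1) would contradict that CQ.

## 5. Continuous differentiability

The multiplier measures give no mass to the costs $c$ for which $\operatorname{co}S(\bar x,c)$ has dimension two or more. This leaves few ways for ties to produce a kink in $\Phi_F$.

**PROPOSITION 5.1.** *Let $F$ be admissible. Assume* (A1), *or assume* (A2) *with every multiplier set $M(c,z)$ a singleton. If no set $S(\bar x,c)$, $c\in K$, contains three distinct collinear points, then $\Phi_F$ is strictly differentiable at $\bar x$ and*

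$$
D\Phi_F(\bar x)=\mathbb E D_xF+\int\xi(c,y)\,d\sigma_F(c,y). \tag{19}
$$

*Here $\xi(c,\cdot)$ is the affine interpolation, on $\operatorname{co}S(\bar x,c)$, of the values of $D_xf+\sum\nu_iD_xg_i$ at the solutions.*

*Proof.* For $(\alpha_F+\beta_F)$-almost every $(c,y)$, the set $S(\bar x,c)$ lies on a line, and so it has at most two points. A probability measure on it is determined by its mean. Hence $\Xi(c,y)=\{\xi(c,y)\}$. Apply Theorem 4.1, Proposition 4.1, and Proposition 2.1(ii). ∎

The hypothesis on ties always holds when $Y\subseteq\{0,1\}^m$. For any other $Y$, one more random scalar enforces it.

**THEOREM 5.1.** *Let $X=R^n$ and let $F$ be admissible. Let the follower's objective be*

$$
f(x,y)-\langle c,y\rangle+\tau|y|^2,
$$

*where $(c,\tau)$ has a compactly supported Lipschitz density on $R^{m+1}$.*

(i) *Under* (A1), *$\Phi_F$ is $C^1$ on $R^n$.*

(ii) *Let the constraints be $g(x,y)\le b$, $y\in Y$, where $b$ is independent of $(c,\tau)$ and has a compactly supported density. Let $f,g$ be $C^1$, and let each $g(x,\cdot)$ be $C^m$. Suppose that, for all $x$ in an open set $U$ and all $(c,\tau,b)$ in the support, the follower is feasible and every solution lies in $\operatorname{int}Y$ and satisfies the Mangasarian–Fromovitz CQ. Then $\Phi_F$ is $C^1$ on $U$.*

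*Proof.* Replace $Y$ by $Y'=\{(y,-|y|^2):y\in Y\}$, and let the data be independent of the new coordinate. For fixed $b$, the lower level problem now has the form $(P_{x,c})$ with random cost $(c,\tau)$. A line meets $Y'$ in at most two points. Part (i) follows from Propositions 5.1 and 2.1(ii).

For (ii), the normal cone to $Y'$ over a point $y\in\operatorname{int}Y$ is the line spanned by $(2y,1)$. The lifting therefore preserves the multipliers and the CQ. Let $\Phi(x,b)$ be the leader's expected cost for fixed $b$, and fix $\bar x\in U$. Apply Theorem 4.1 and Proposition 4.1 with $(x,b)$ as the leader's variable. By compactness, $\Phi(\cdot,b)$ is Lipschitz near $\bar x$, uniformly for $b$ in the support.

By Sard's theorem, for almost every $b$ and every nonempty $P\subseteq\{1,\dots,p\}$, the vector $(b_i)_{i\in P}$ is a regular value of $(g_i(\bar x,\cdot))_{i\in P}$. For such $b$, the binding gradients are linearly independent and the multipliers are unique. By Proposition 5.1, $\Phi(\cdot,b)$ is then strictly differentiable at $\bar x$.

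Dominated convergence, applied to the difference quotients, shows that the average over $b$ is strictly differentiable at $\bar x$. Since $\bar x\in U$ was arbitrary, it is $C^1$ on $U$. ∎

*Example* 5.1. The Tikhonov term cannot be omitted, even for polynomial data. Let

$$
Y=[-2,2],\qquad f(x,y)=y^2(y^2-1)^2+x(1-y^2),\qquad F=y^2,\qquad \bar x=0 .
$$

Then $S(0,0)=\{-1,0,1\}$, while $S(0,c)$ is a singleton for $c\ne0$. On $\{0\}\times[-1,1]$ we have $\sigma_F=2\rho(0)\,dy$ and $\Xi(0,y)=[0,1-|y|]$. Formula (13) gives

$$
\Phi_F'(0;1)+\Phi_F'(0;-1)=-2\rho(0)\int_{-1}^1(1-|y|)\,dy=-2\rho(0).
$$

So $\Phi_F$ has a kink whenever $\rho(0)>0$.

We close by comparing (19) with the KKT approach. Suppose that $p=0$, that $f$ is $C^2$ and strongly convex in $y$, that $Y$ is convex, and that the solutions are interior. Then $\nabla_cy(\bar x,c)=(\nabla^2_{yy}f)^{-1}$. Integration by parts turns (19) into the familiar formula

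$$
\langle D\Phi_F(\bar x),v\rangle=\mathbb E\Big[\langle D_xF,v\rangle-\big\langle\nabla_yF,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\,v\big\rangle\Big].
$$

For a nonconvex follower this expression may be undefined, and where it is defined it omits the jumps of the response. Formulas (13) and (19) include those jumps through the singular part of $\sigma_F$.
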